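# Resolutivity for Integro-Differential Hamilton–Jacobi–Bellman Equations and Nikodym Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for integro-differential Bellman and Isaacs equations on bounded open sets with no boundary regularity. The operators have Lipschitz couplings, a Lyapunov function and an interior continuity estimate. If the controlled jumps cannot graze the irregular boundary points, we prove that the upper and lower Perron solutions of every bounded continuous datum coincide. This extends Wiener's resolutivity theorem to elliptic and parabolic equations with stable-like kernels, and to uniformly elliptic diffusions with dominated or isotropic jumps.

The condition on the jumps cannot be dropped. Wiener's theorem fails for a uniformly elliptic Bellman equation with constant coefficients in a twice-punctured ball. For a class of controlled perturbations of symmetric Lévy generators, we identify the exact obstruction, which is a polar set of Nikodym type. For fractional Laplacians with jumps onto pairs of parallel segments, Wiener's theorem for all orders and all offsets is equivalent to a form of the Nikodym conjecture, and it holds in dimensions two and three.

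## 1. Introduction

In this work, we ask when the Dirichlet problem
$$
Hu=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Omega^c=\mathbb R^d\setminus\Omega \tag{1.1}
$$
has a canonical solution on an arbitrary bounded open set $\Omega$. Here $H$ is a Bellman or Isaacs operator built from generators of jump-diffusions.

Our point of departure is the comparison principle of Della Corte, Fuchs, Kraaij and Nendel [12], see also [11]. On domains with an exterior sphere condition, they use couplings and a Lyapunov function to bound the difference of a sub- and a supersolution by its boundary values. For (1.1), such a bound says that $\underline Pg\le\overline Pg$, where $\underline Pg$ is the supremum of all subsolutions and $\overline Pg$ is the infimum of all supersolutions.

On a rough set the data need not be attained, and comparison singles out a solution only if $\underline Pg=\overline Pg$. The datum $g$ is then called *resolutive*. Wiener [27] proved for the Laplacian that every continuous datum is resolutive on every bounded open set. We obtain three results on the corresponding question for $H$.

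First, Theorem 3.5 proves resolutivity for Bellman and Isaacs operators with Lipschitz couplings and a Lyapunov function, under two further hypotheses. One is an interior continuity estimate. The other says that the jumps cannot be aimed arbitrarily close to a compact set of irregular boundary points while missing it. Sections 4.1 and 4.2 verify these hypotheses for stable-like kernels, and for uniformly elliptic diffusions whose Lévy measures are dominated or isotropic but possibly singular.

Second, Wiener's theorem is false in general, even for convex, uniformly elliptic equations with constant coefficients. For $d\ge2$ and large $|e|$, it fails for
$$
\Delta u(x)+\sup_{|z|\le1}\Big\{\tfrac12u(x+z)+\tfrac12u(x+z+e)-u(x)\Big\}=0 \tag{1.2}
$$
in a ball with two points removed. Solutions on smooth domains increasing to this set need not converge.

Third, Theorem 3.7 gives a necessary and sufficient condition for a class of equations modelled on (1.2). The Laplacian is replaced by the generator of a symmetric Lévy process with transition densities, and the controller chooses the law of $z$ from a compact family. Wiener's theorem holds for all $e$ if and only if no compact polar set can be reached by these jumps from a set of starting points of positive measure. For fractional Laplacians of all orders and jumps along segments, this condition is a form of the Nikodym conjecture. In dimension three it follows from the theorem of Wang and Zahl [26].

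The published nonlinear versions of Wiener's theorem known to us concern equations in divergence form and rest on energy estimates. See [15] for the $p$-Laplacian, [21, 4] for its fractional analogue, and [1] for the $p$-parabolic equation. For local fully nonlinear equations, Lee and Lee [20] study boundary regularity of Perron solutions and record resolutivity for special data. Existence results for nonlocal fully nonlinear equations assume barriers [22] or a geometric condition on the domain [13, Theorem 3.2.27].

No energy is available in our setting. We approximate (1.1) by problems with an upper and a lower obstacle, as is also done in [1], and show that the order in which the obstacles are removed is irrelevant. The main new ingredient is Lemma 5.2, which turns the interior continuity estimate into information at every boundary point.

In contrast to [12], we treat only bounded sets and bounded data, and we do not allow superlinear gradient terms. Necessity of a condition on the jumps is proved only for the class in Theorem 3.7.

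Section 2 fixes the setting, Section 3 states the main results, and Section 4 contains the applications. The approximations are constructed in Section 5 and the main results are proved in Section 6. The coupling arguments are in the appendix.

## 2. Preliminaries and general setting

### 2.1. Notation

Throughout, $E\subseteq\mathbb R^d$ is compact and $\Omega$ is a nonempty open set with $\overline\Omega\subseteq\mathring E$. We write $\mathcal D$ for the bounded $C^2$ functions on $\mathbb R^d$ and $\|\cdot\|$ for the supremum norm. The positive and negative parts of $u$ are $u^\pm\ge0$, its semicontinuous envelopes are $u^*,u_*$, and its semijets are $J^{2,\pm}u(x)$, cf. [10]. We use the half-relaxed limit of Barles and Perthame,
$$
\limsup\nolimits^*u_n(x)=\sup\{\limsup_n u_n(x_n)\mid x_n\to x\},
$$
and its counterpart $\liminf_*$. We set
$$
\kappa(z)=\frac z{1\vee|z|},\qquad\vartheta_\xi(x)=\frac{|x-\xi|^2}{1+|x-\xi|^2}.
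$$

For bounded, upper semicontinuous (usc) $u$, let $u^\alpha(y)=\max_x\{u(x)-\frac\alpha2|x-y|^2\}$. This function is bounded, Lipschitz and semiconvex, and it decreases to $u$ as $\alpha\to\infty$. If $x$ is a maximizer for $y$, then $|x-y|^2\le4\|u\|/\alpha$, $u(x)\ge u^\alpha(y)$, and
$$
u(x+z)-u(x)\le u^\alpha(y+z)-u^\alpha(y)\qquad\text{for all }z. \tag{2.1}
$$
For bounded, lower semicontinuous (lsc) $v$, put $v_\alpha=-(-v)^\alpha$.

### 2.2. Operators

Let $\Theta$ be a compact metric space. For $x\in E$ and $\theta\in\Theta$, set
$$
\begin{aligned}
I_\theta(x,u,p)&=\int\big[u(x+z)-u(x)-\langle p,\kappa(z)\rangle\big]\,\mu_{x,\theta}(dz),\\
L_\theta(x,u,p,X)&=\operatorname{Tr}(a_\theta(x)X)+\langle b_\theta(x),p\rangle-c_\theta(x)u(x)+I_\theta(x,u,p).
\end{aligned}
$$
Here $a_\theta=\frac12\Sigma_\theta\Sigma_\theta^T$, $c_\theta\ge0$, and $\mu_{x,\theta}$ is a Lévy measure. For $f\in\mathcal D$, we write $L_\theta f(x)=L_\theta(x,f,\nabla f(x),D^2f(x))$, and similarly for other operators.

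Let $\mathcal S$ be a nonempty family of nonempty closed subsets of $\Theta$ that is closed in the Hausdorff metric. Let $\operatorname{val}$ denote either $\sup_{S\in\mathcal S}\inf_{\theta\in S}$ or $\inf_{S\in\mathcal S}\sup_{\theta\in S}$. We consider
$$
H(x,u,p,X)=\operatorname{val}\big\{L_\theta(x,u,p,X)+\ell_\theta(x)\big\},\qquad\mathcal M=\sup_{\theta\in\Theta}L_\theta .
$$
Taking closures does not change $\operatorname{val}$ on continuous functions. Hence this form covers Bellman operators, and Isaacs operators with arbitrary index sets.

**Assumption 2.1.** The following conditions are in force throughout.

(a) The coefficients $\Sigma,b,c,\ell$ are continuous on $E\times\Theta$. The finite measures $m_{x,\theta}=(1\wedge|z|^2)\mu_{x,\theta}$ on $\mathbb R^d\setminus\{0\}$ depend weakly continuously on $(x,\theta)$.

(b) The coefficients $\Sigma_\theta,b_\theta$ are Lipschitz in $x$, uniformly in $\theta$. For all $x,y,\theta$ there is a measure $\pi$ on $\mathbb R^{2d}$ whose marginals agree with $\mu_{x,\theta}$ and $\mu_{y,\theta}$ off the origin, and
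$$
\int|z-z'|^2\,\pi(dz,dz')\le C|x-y|^2
$$
with a constant $C$ independent of $x,y,\theta$.

Condition (b) is the Lipschitz coupling condition of [12, Section 4.1], see also [14]. By (a), the family $\{m_{x,\theta}\}$ is tight in $\mathbb R^d\setminus\{0\}$, and $(x,\theta)\mapsto L_\theta f(x)$ is continuous for $f\in\mathcal D$.

The operator $f\mapsto-H(-f)$ has the same form as $H$, with the same $L_\theta$. All hypotheses of Theorem 3.5 are invariant under this change. We refer to this fact as *symmetry*.

### 2.3. Viscosity solutions

**Definition 2.2.** A bounded usc function $u$ on $\mathbb R^d$ satisfies $Hu\ge C$ *at* $x\in\mathring E$ if $Hf(x)\ge C$ for all $f\in\mathcal D$ with $f\ge u$ and $f(x)=u(x)$. It does so *around* $x$ if it does so at every $x'$ for which $(x',u(x'))$ is sufficiently close to $(x,u(x))$. The inequality $Hv\le C$ for bounded lsc $v$ is defined analogously. *Subsolutions* satisfy $Hu\ge0$ and *supersolutions* satisfy $Hv\le0$.

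By tightness, it suffices to test with functions $f$ that touch $u$ only at $x$ and exceed any prescribed constant outside a compact set. To see this, add to $f$ a small multiple of $\vartheta_x$ and a nonnegative function that vanishes on a very large ball. The usual argument [10, Section 6] then shows that uniformly bounded subsolutions are stable under $\limsup^*$ and under usc envelopes of suprema.

**Lemma 2.3.** *We have $Hu\ge C$ at $x$ if and only if $H(x,u,p,X)\ge C$ for all $(p,X)\in J^{2,+}u(x)$. The integrals here take values in $[-\infty,\infty)$.*

*Proof.* Sufficiency follows from monotonicity of the integral.

For necessity, note that $\operatorname{val}$ commutes with decreasing limits of usc functions $h$ on $\Theta$. This is clear for infima. For suprema it follows from compactness, because $S\mapsto\inf_Sh$ is usc on $\mathcal S$.

Choose $f\in\mathcal D$ touching $u$ from above at $x$ with derivatives $(p,X)$. Choose $f_n\in\mathcal D$ with $f_n\downarrow u$, and a smooth cut-off $\zeta$ equal to one near $x$. Test with $\zeta f+(1-\zeta)f_n$. Let $n\to\infty$ and then $\zeta\downarrow\mathbf 1_{\{x\}}$. Both limits are decreasing, so monotone convergence gives the claim. ∎

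The next lemma is the form in which we use the coupling. It is proved in Appendix A.

**Lemma 2.4.** *If $Hu\ge0$ and $Hv\le0$ around $x$, then $\mathcal M(u-v)\ge0$ at $x$.*

**Definition 2.5.** Let $g\in C_b(\Omega^c)$. The *upper class* consists of the bounded lsc functions $v$ on $\mathbb R^d$ with $Hv\le0$ in $\Omega$ and $v\ge g$ on $\Omega^c$. Its pointwise infimum is $\overline Pg=\overline P_\Omega g$. The *lower class* and its supremum $\underline Pg$ are defined analogously.

We call $g$ *resolutive* if $\underline Pg=\overline Pg$. We say that *Wiener's theorem holds for $H$* if every $g\in C_b(\Omega^c)$ is resolutive for every $\Omega$ as in Section 2.1. For operators defined on all of $\mathbb R^d$, this refers to all bounded open sets.

## 3. Setup and main results

### 3.1. Concepts of the framework

**Definition 3.1 (Lyapunov function).** A *Lyapunov function* is a nonnegative $V\in\mathcal D$ with $\mathcal MV\le-1$ on $E$.

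Since $c_\theta\ge0$, such a function satisfies
$$
\mathcal M(M+\varepsilon V)\le-\varepsilon\quad\text{on }E\qquad\text{for all }M\ge0,\ \varepsilon>0. \tag{3.1}
$$
Both Perron classes are then nonempty, as they contain $\pm(\|g\|+\|\ell\|V)$, respectively. If $u$ is in the lower and $v$ in the upper class, Lemma 2.4 and (3.1) rule out a positive maximum of $u-v-\varepsilon V$. This is the reduction to the boundary of [12], and it gives $\underline Pg\le\overline Pg$.

**Definition 3.2 (Strong Feller property).** We call $H$ *strong Feller* if, for every ball $B_r(\xi)\subseteq E$ and every $C>0$, the family
$$
\{w\in C_b(\mathbb R^d)\mid\|w\|\le C,\ -C\le Hw\le C\text{ in }B_r(\xi)\}
$$
is equicontinuous at $\xi$.

**Definition 3.3 (Irregular points).** Let $\mathcal W$ be the set of continuous $w\colon\mathbb R^d\to[0,1]$ with $w=0$ on $\Omega^c$ and $\mathcal Mw\ge-1$ in $\Omega$. Put $\rho=(\sup\mathcal W)^*$. A point $\xi\in\partial\Omega$ is *regular* if $\rho(\xi)=0$, and *irregular* otherwise.

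For $h\in C_b(\mathbb R^d)$, define the continuous function
$$
Jh(x)=\sup_{\theta\in\Theta}\int h(x+z)\,m_{x,\theta}(dz),\qquad x\in E.
$$

**Definition 3.4 (Grazing).** A sequence of nonnegative $f_n\in C(E)$ is *negligible* if there are $\chi_n\in\mathcal D$ with
$$
\|\chi_n\|\to0,\qquad\limsup_n\,\sup_E\,(\mathcal M\chi_n+f_n)\le0.
$$
A *layer* at a compact set $K$ is a uniformly bounded sequence of continuous functions $h_n\ge0$ that vanish on $K$ and tend to zero uniformly outside every open set containing $K$. We say that $K$ is *not grazed* if $(Jh_n)$ is negligible for every layer at $K$.

A layer tends to zero pointwise, so its integral against any fixed finite measure tends to zero. The issue is that the control may be adapted to $n$. A sequence tending to zero uniformly is negligible, with $\chi_n=0$.

### 3.2. The resolutivity theorem

**Theorem 3.5.** *Let Assumption 2.1 hold. Suppose that $H$ has a Lyapunov function and is strong Feller, and that no compact set of irregular points of $\partial\Omega$ is grazed. Then the following hold for every $g\in C_b(\Omega^c)$.*

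*(a) The datum is resolutive: $\underline Pg=\overline Pg=:Pg$.*

*(b) The function $Pg$ equals $g$ on $\Omega^c$. It is continuous in $\Omega$ and at every regular boundary point. In $\Omega$, $(Pg)^*$ is a subsolution and $(Pg)_*$ is a supersolution.*

*(c) Extend $g$ to an element of $C_b(\mathbb R^d)$. For any open sets $\Omega_n\uparrow\Omega$, both $\underline P_{\Omega_n}g$ and $\overline P_{\Omega_n}g$ converge pointwise to $Pg$.*

### 3.3. A necessary and sufficient condition

Let $A$ be the generator of a symmetric Lévy process $Z$ on $\mathbb R^d$ such that $Z_t$ has a density for every $t>0$. A compact set is *polar* if, from every starting point, $Z$ almost surely avoids it at all positive times.

Let $\mathcal N$ be a nonempty, weakly compact family of probability measures supported in a common ball. For $e\in\mathbb R^d$, define
$$
H_ef(x)=Af(x)+\sup_{\nu\in\mathcal N}\int\Big[\tfrac12f(x+z)+\tfrac12f(x+z+e)-f(x)\Big]\nu(dz). \tag{3.2}
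$$
Thus the controller chooses the law of the jump, and a fair coin decides whether the offset $e$ is added.

**Definition 3.6.** A compact set $K$ is a *Nikodym set for $\mathcal N$* if the set
$$
\{x\mid\nu(K-x)>0\text{ for some }\nu\in\mathcal N\}
$$
has positive Lebesgue measure.

This set is $\sigma$-compact, because $(x,\nu)\mapsto\nu(K-x)$ is usc.

**Theorem 3.7.** *For $A$ and $\mathcal N$ as above, the following are equivalent.*

*(a) No compact polar set is a Nikodym set for $\mathcal N$.*

*(b) Wiener's theorem holds for $H_e$ for every $e\in\mathbb R^d$.*

*More precisely, let $K$ be a polar Nikodym set for $\mathcal N$. For all sufficiently large $|e|$ there is a ball $D$ such that, on $\Omega=D\setminus(K\cup(K+e))$, the continuous datum $g=\mathbf 1_K-\mathbf 1_{K+e}$ is not resolutive for $H_e$.*

## 4. Applications

### 4.1. Elliptic and parabolic equations with stable-like kernels

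**Corollary 4.1.** *Let Assumption 2.1 hold with $\Sigma=0$. Let $s\in(0,1)$, and let $k_{x,\theta}$ be even functions with $0<\lambda\le k_{x,\theta}\le\Lambda$. Wiener's theorem holds in each of the following cases.*

*(a) $b=0$ and $\mu_{x,\theta}=k_{x,\theta}(z)|z|^{-d-2s}dz$.*

*(b) $x=(t,y)\in\mathbb R\times\mathbb R^q$, $b=(-1,0)$, and $\mu_{x,\theta}=\delta_0\otimes k_{x,\theta}(z)|z|^{-q-2s}dz$.*

This includes every translation invariant Isaacs operator built from the standard class of kernels in [8]. One takes for $\Theta$ the set of all admissible $k$ with the weak-$*$ topology, and for $\pi$ the diagonal coupling. In (b), $\Omega$ is an arbitrary bounded open subset of space-time.

*Proof.* Take a smooth, compactly supported function of the space variable with values in $[0,1]$ that equals one near $E$. A large multiple of it is a Lyapunov function.

The functions in Definition 3.2 satisfy both extremal inequalities for the class of kernels, with bounded right-hand sides. Bounded solutions of these inequalities obey a uniform interior Hölder estimate. See [8, Theorem 12.1] for (a) and [23, Theorem 1.1 and Section 7] for (b). Thus $H$ is strong Feller.

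Let $(h_n)$ be a layer at any compact set. In case (a), $Jh_n\le h_n*\overline m$ for an integrable function $\overline m$. These convolutions are equicontinuous and tend to zero pointwise, hence uniformly on $E$.

In case (b), convolve in $y$ only, and let $E\subseteq B_R$. The same argument shows that the bounded continuous functions $f_n(t)=\max_{|y|\le R}(h_n(t,\cdot)*\overline m)(y)$ tend to zero for each $t$. Choose $0\le\tilde f_n\in C_c^\infty(\mathbb R)$ with $\tilde f_n\ge f_n$ on $[-R,R]$ and $\int\tilde f_n\to0$. Then $\chi_n(t,y)=\int_{-\infty}^t\tilde f_n$ shows that $(Jh_n)$ is negligible.

So no compact set is grazed, and Theorem 3.5 applies. ∎

### 4.2. Diffusions with singular jumps

**Corollary 4.2.** *Let Assumption 2.1 hold with $a_\theta\ge\lambda\,\mathrm{Id}$ for some $\lambda>0$. Suppose that, for every compact Lebesgue null set $K$ and almost every $x\in E$,*
$$
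\lim_{\tau\downarrow0}\,\sup_\theta\,m_{x,\theta}\big(\{z\mid0<\operatorname{dist}(x+z,K)<\tau\}\big)=0. \tag{4.1}
$$
*Then Wiener's theorem holds. Condition (4.1) is satisfied in each of the following cases.*

*(a) For almost every $x$ there is a Lévy measure $\overline\mu_x$ with $\mu_{x,\theta}\le\overline\mu_x$ for all $\theta$. This holds if $\Theta$ is finite or the jumps are uncontrolled.*

*(b) $d\ge2$ and every $\mu_{x,\theta}$ is rotation invariant.*

*Proof.* We use convex barriers in the manner of Aleksandrov and Krylov [18, Chapter 2]. Let $f$ be smooth and positive on a closed ball of radius $R$. By [7, Theorem 1.1], there is a smooth convex $\phi$ with $\det D^2\phi=f^d$ and zero boundary values. Aleksandrov's estimate and the inequality of arithmetic and geometric means give
$$
-C_dR\|f\|_{L^d}\le\phi\le0,\qquad\operatorname{Tr}(a_\theta D^2\phi)\ge\lambda f. \tag{4.2}
$$
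By convexity, $|\nabla\phi|$ is at most $\|\phi\|$ divided by the distance to the boundary sphere.

*Lyapunov function and strong Feller property.* Let $E\subseteq B_R$, and let $0\le\psi\in\mathcal D$ equal $e^{Nx_1}$ on $B_{R+1}$. By convexity, jumps with $|z|\le1$ contribute a nonnegative amount to $L_\theta\psi$. Hence $(L_\theta+c_\theta)\psi\ge(\lambda N^2-CN-C)\psi$ on $E$. For large $N$, a multiple of $\|\psi\|-\psi$ is a Lyapunov function. The strong Feller property is Lemma A.2.

*Irregular points form a null set.* By the Lebesgue density theorem, it suffices to show that $\xi\in\partial\Omega$ is regular whenever $|\Omega\cap B_{4r}(\xi)|=o(r^d)$.

Let $w\in\mathcal W$, $\eta>0$, and $Q=\{w\ge\eta\}\cap\overline B_r(\xi)$. For a constant $N$ fixed below, choose a smooth positive $f$ on $\overline B_{4r}(\xi)$ with
$$
f\ge Nr^{-2}\text{ on }Q,\qquad\|f\|_{L^d}\le2Nr^{-2}|\Omega\cap B_{4r}(\xi)|^{1/d}.
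$$
The corresponding $\phi$ satisfies $\|\phi\|\le\varepsilon_r$, where $\varepsilon_r\to0$ independently of $w$ and $\eta$. Take $r<1$ with $\varepsilon_r\le1$.

Suppose that $w+\phi-r^{-2}|\cdot-\xi|^2$ has a maximum greater than $\eta$ on $\overline B_{4r}(\xi)$. The maximum point $x$ lies in $Q$, and the gradient $p$ of the resulting superjet satisfies $|p|\le3/r$. The integrand of $I_\theta(x,w,p)$ is at most $4r^{-2}(1\wedge|z|^2)$. This follows from convexity of $\phi$ if $|z|<r$, and from $0\le w\le1$ otherwise. Lemma 2.3 gives
$$
-1\le(C-\lambda N)r^{-2},
$$
with $C$ depending only on the coefficients. This is false for $N=(C+1)/\lambda$. Hence $w\le\eta+\varepsilon_r+r^{-2}|\cdot-\xi|^2$ on the ball, and $\rho(\xi)\le\varepsilon_r\to0$.

*Compact null sets are not grazed.* Let $(h_n)$ be a layer at such a set. By (4.1), $Jh_n\to0$ boundedly and almost everywhere. As $Jh_n$ is continuous, there are smooth positive $f_n$ on $\overline B_{R+3}$ with $f_n\ge Jh_n$ on $E$ and $\|f_n\|_{L^d}\to0$.

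Let $\phi_n$ be as in (4.2), and let $\zeta\in C_c^\infty(B_{R+3})$ equal one on $B_{R+2}$. The functions $\chi_n=-\zeta\phi_n/\lambda$ are concave on $B_{R+2}$, so $\mathcal M\chi_n\le-f_n+C\|\phi_n\|$ on $E$. Thus $(Jh_n)$ is negligible, and Theorem 3.5 applies.

*Verification of (4.1).* In case (a), the sets in (4.1) decrease to the empty set, which suffices.

In case (b), we use that the spherical maximal operator is bounded on $L^p$ for $p>d/(d-1)$, see [24, 6]. Apply this to continuous functions of compact support decreasing to $\mathbf 1_K$. For almost every $x$, no sphere centred at $x$ then meets $K$ in positive surface measure. For such $x$, the usc functions $\theta\mapsto m_{x,\theta}(\{z\mid\operatorname{dist}(x+z,K)\le\tau\})$ decrease to zero as $\tau\downarrow0$. By Dini's theorem, they do so uniformly. ∎

### 4.3. Failure of Wiener's theorem and the Nikodym conjecture

Let $d\ge2$ and $A=-(-\Delta)^s$ with $s\in(0,1]$. Compact polar sets have Hausdorff dimension at most $d-2s$, and compact sets of finite $(d-2s)$-dimensional Hausdorff measure are polar [19, Chapter III].

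**Corollary 4.3.** *Let $k\in\{0,\dots,d-1\}$. Let $\mathcal N$ consist of the translates, by vectors of length at most one, of the uniform distribution on a fixed $k$-dimensional disc. Then Wiener's theorem holds for all $H_e$ if and only if $k>d-2s$.*

*Proof.* Every Nikodym set for $\mathcal N$ has dimension at least $k$, and the disc itself is such a set. Apply Theorem 3.7. ∎

**Example 4.4.** The case $k=0$, $s=1$ is (1.2), with $\Omega=D\setminus\{0,e\}$. We show that approximation by smooth domains also fails here.

Extend $g$ continuously so that it equals $1$ near $0$ and $-1$ near $e$. For small $r,r'$, all boundary points of $D\setminus(\overline B_r(0)\cup\overline B_{r'}(e))$ are regular, by (6.3) below. Theorem 3.5 therefore gives a continuous solution $u_{r,r'}$ on this domain, with values in $[-1,1]$.

This solution attains its minimum on $\overline B_{r'}(e)$, so it is a subsolution in all of $D\setminus\overline B_r(0)$. By comparison, it decreases as $r\downarrow0$, and its limit belongs to the lower class for $\Omega$. The same reasoning applies to $r'\downarrow0$ and the upper class. Thus
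$$
\lim_{r\downarrow0}u_{r,r'}\le\underline Pg,\qquad\lim_{r'\downarrow0}u_{r,r'}\ge\overline Pg.
$$
Shrinking the two radii alternately gives smooth domains increasing to $\Omega$ along which the solutions do not converge.

We now turn to the following statement.

> **(N$_d$)** Let $K\subseteq\mathbb R^d$ be compact. If the union of all lines that meet $K$ in a set of positive length has positive Lebesgue measure, then $K$ has Hausdorff dimension $d$.

This is a form of the Nikodym conjecture, cf. [25]. The conjecture is usually stated with segments in place of sets of positive length.

**Corollary 4.5.** *Let $\mathcal N$ consist of the uniform distributions on the segments $[-\omega,\omega]$, $|\omega|=1$. Wiener's theorem holds for $H_e$ for all $s\in(0,1]$ and all $e\in\mathbb R^d$ if and only if (N$_d$) is true. In particular, it holds for $d=2$ and $d=3$.*

*Proof.* Under (N$_d$), Nikodym sets for $\mathcal N$ have dimension $d$ and are not polar. If (N$_d$) fails, a dilate of a counterexample is a Nikodym set for $\mathcal N$, and it is polar for small $s$. The equivalence follows from Theorem 3.7.

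For $d\in\{2,3\}$, we recall the standard deduction of (N$_d$) from the following estimate, due to Córdoba [9] for $d=2$ and to Wang and Zahl [26, Theorem 1.2] for $d=3$. For every $\varepsilon>0$ there is $N$ such that, for all small $\delta$,
$$
\Big|\bigcup_TY(T)\Big|\ge\delta^\varepsilon\lambda^N\sum_T|T|. \tag{4.3}
$$
Here $T$ runs through any family of $\delta$-tubes of unit length in the unit ball with $\delta$-separated directions, and the sets $Y(T)\subseteq T$ are measurable with $|Y(T)|\ge\lambda|T|$.

Let $K$ satisfy the hypothesis of (N$_d$). By Fubini's theorem, we may assume that the relevant lines cross $\{x_d=0\}$ transversally in a set of positive $(d-1)$-dimensional measure. As in [25], apply the map $(y',y_d)\mapsto(y',1)/y_d$. It sends a transversal line through $(x',0)$ to a line with direction $(x',1)$.

For small $\eta$, the image $\widetilde K$ of $K\cap\{|y_d|\ge\eta\}$ therefore meets a line in length at least $\eta$, for each direction in a set of positive outer measure. Rescale so that $\widetilde K\subseteq B_{1/4}$.

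Suppose that $\dim\widetilde K<\beta<d$. Cover $\widetilde K$ by balls of radii $2^{-j}$, $j\ge j_0$, using at most $2^{j\beta}$ balls of radius $2^{-j}$. By the pigeonhole principle, there are $j\ge j_0$ and a set of directions of outer measure $\gtrsim j^{-2}$ whose lines meet the balls of radius $\delta=2^{-j}$ in length $\gtrsim j^{-2}$.

Take a maximal $\delta$-separated set of these directions, and let $Y(T)$ be the part of the corresponding tube inside the doubled balls. Then (4.3) gives $\delta^{d-\beta}\gtrsim\delta^\varepsilon j^{-2N-2}$. This is false for $\varepsilon<d-\beta$ and large $j_0$. Hence $\dim K\ge\dim\widetilde K=d$. ∎

## 5. Construction of approximations

In this section and in Sections 6.1 and 6.2, the hypotheses of Theorem 3.5 are in force.

**Proposition 5.1 (Double obstacle problem).** *Let $D\subseteq\mathring E$ be open. Let $\psi_-\le\psi_+$ be bounded continuous functions that agree outside $D$. Then there is a continuous $u$ with $\psi_-\le u\le\psi_+$ such that $Hu\ge0$ in $\{u>\psi_-\}$ and $Hu\le0$ in $\{u<\psi_+\}$.*

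*Proof.* We use Ishii's version of Perron's method [10, Section 4]. Let $\mathcal F$ be the set of usc functions $w$ with $\psi_-\le w\le\psi_+$ and $Hw\ge0$ at each point of $\{w>\psi_-\}$. It contains $\psi_-$. By stability, $u=(\sup\mathcal F)^*$ is the largest element of $\mathcal F$.

We claim that $Hu_*\le0$ at every $x$ with $u_*(x)<\psi_+(x)$. Otherwise, some $f\in\mathcal D$ touches $u_*$ from below at such a point and satisfies $Hf(x)>0$. Put $\tilde f=f-\eta\vartheta_x+\delta$. For small $\eta$, and then small $\delta$, we have $H\tilde f>0$ and $\tilde f<\psi_+$ on $\{\eta\vartheta_x\le2\delta\}$, while $\tilde f<u$ elsewhere. Thus $u\vee\tilde f$ belongs to $\mathcal F$ and exceeds $u$ somewhere, a contradiction.

Outside $D$ we have $u=u_*$. At a positive maximum of $u-u_*-\varepsilon V$, we would have $u>\psi_-$ and $u_*<\psi_+$. Lemma 2.4 would then contradict (3.1). Hence $u=u_*$. ∎

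Both Perron solutions are $1$-Lipschitz in $g$ for the supremum norm. Every $g\in C_b(\Omega^c)$ is a uniform limit of restrictions of functions in $\mathcal D$. For $g\in\mathcal D$, subtracting $g$ amounts to replacing $\ell_\theta$ by $\ell_\theta+L_\theta g$, which preserves all hypotheses. **We therefore assume $g=0$ until further notice.**

Let $\delta_\Omega=\operatorname{dist}(\cdot,\Omega^c)$. For $j,k\in\mathbb N$, let $u_{j,k}$ be given by Proposition 5.1 with
$$
\psi_-=-j\delta_\Omega,\qquad\psi_+=k\delta_\Omega .
$$
We call these functions *approximants*. With $C_0=\|\ell\|$, every approximant $u$ satisfies
$$
Hu^+\ge-C_0,\qquad H(-u^-)\le C_0,\qquad\mathcal Mu^\pm\ge-C_0\qquad\text{in all of }\mathring E. \tag{5.1}
$$
Indeed, where $u>0$, a test function for $u^+$ is one for $u$, and $Hu\ge0$ there. Where $u^+=0$, a test function $f$ attains its minimum $0$, so $L_\theta f\ge0$. The statements for $u^-$ follow by symmetry.

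By (3.1) and (5.1), $u^\pm\le(C_0+1)V$. Hence $u^\pm/C_1\in\mathcal W$ for a constant $C_1$ independent of $j,k$, and
$$
|u_{j,k}|\le C_1\rho\le C_1. \tag{5.2}
$$
In particular, the obstacles are inactive on any given compact subset of $\Omega$ once $j$ and $k$ are large.

We call a sequence $u_n=u_{j_n,k_n}$ *admissible* if $j_n,k_n\to\infty$ and $u_n$ converges locally uniformly in $\Omega$. Its limit, extended by zero, is its pointwise limit on $\mathbb R^d$. By the strong Feller property, every sequence with $j_n,k_n\to\infty$ has an admissible subsequence.

The next lemma says that if a positive part and a negative part are large at nearby points, then their sum is correspondingly large at a single nearby point. The interpolation in its proof is of Lewy–Stampacchia type.

**Lemma 5.2.** *Let $u_n,v_n$ be approximants and let $x_n,y_n\to\xi\in\overline\Omega$. Then*
$$
\limsup_n\big(u_n^+(x_n)+v_n^-(y_n)\big)\le\limsup\nolimits^*(u_n^++v_n^-)(\xi).
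$$

*Proof.* Fix a ball $B_{2r}(\xi)\subseteq E$ and put $s_n=\sup_{B_{2r}(\xi)}(u_n^++v_n^-)$. Let $\zeta\in C_c(B_{2r}(\xi);[0,1])$ equal one on $B_r(\xi)$. Apply Proposition 5.1 with
$$
\psi_-=u_n^+,\qquad\psi_+=u_n^++\zeta\,(s_n-u_n^+-v_n^-).
$$
This gives uniformly bounded continuous functions $w_n$ with $u_n^+\le w_n\le s_n-v_n^-$ on $B_r(\xi)$.

We claim that $-C\le Hw_n\le C$ in $B_{r/2}(\xi)$, with $C$ independent of $n$. Where $w_n>\psi_-$, we have $Hw_n\ge0$. Where $w_n=\psi_-$, a test function from above for $w_n$ is one for $u_n^+$, and (5.1) applies.

Where $w_n<\psi_+$, we have $Hw_n\le0$. At a point $x\in B_{r/2}(\xi)$ with $w_n(x)=\psi_+(x)$, every subjet of $w_n$ is a subjet of $-v_n^-$, and
$$
w_n(x+z)-w_n(x)\le-v_n^-(x+z)+v_n^-(x)\qquad\text{for }|z|<r/2.
$$
The remaining jumps and the zeroth-order terms change the operator by a bounded amount. Lemma 2.3 and (5.1) give the claim.

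By the strong Feller property, $w_n(x_n)-w_n(y_n)\to0$. For large $n$,
$$
u_n^+(x_n)+v_n^-(y_n)\le w_n(x_n)-w_n(y_n)+s_n .
$$
Let $n\to\infty$ and then $r\downarrow0$. ∎

**Corollary 5.3.** *Let $u_n$ be approximants and let $x_n\to\xi$. If $\liminf_nu_n(x_n)>0$, then $\limsup^*u_n^-(\xi)=0$.*

*Proof.* Otherwise, along a subsequence, there are also $y_n\to\xi$ with $\liminf_nu_n^-(y_n)>0$. Pass to a subsequence twice more, so that both numbers $\gamma_\pm=\limsup^*u_n^\pm(\xi)$, computed along the final subsequence, are limits of $u_n^\pm$ along points tending to $\xi$. Both numbers are positive. Lemma 5.2 with $v_n=u_n$ gives
$$
\gamma_++\gamma_-\le\limsup\nolimits^*|u_n|(\xi)=\gamma_+\vee\gamma_-,
$$
a contradiction. ∎

## 6. Proofs of the main results

### 6.1. A maximum principle up to the boundary

The following proposition is the only place where the grazing condition is used.

**Proposition 6.1.** *Let $(u_n)$ and $(v_n)$ be admissible, with limits $u$ and $v$. Let $\xi\in\overline\Omega$, and let $\Psi=M+\varepsilon V$ with $M,\varepsilon>0$. The following three conditions cannot all hold.*

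*(i) $u-v\le\Psi$ on $\mathbb R^d$.*

*(ii) $\limsup^*(u_n-v)\le\Psi$ near $\xi$, with equality at $\xi$.*

*(iii) $\limsup^*v_n^-(\xi)<\Psi(\xi)$.*

*Proof.* Suppose that they do. Choose $\eta>0$, $r\le1$ and $B=\overline B_{2r}(\xi)\subseteq\mathring E$ such that the inequality in (ii) holds on $B$, and $v_n^-\le\Psi-3\eta$ on $B$ for large $n$. Then also $v^-\le\Psi-3\eta$ on $B$.

*Step 1: Passing to continuous functions.* The set $Q_n=\{u_n\ge\eta\}$ is a compact subset of $\Omega$. Choose $n'\ge n$ so large that, on $Q_n$, we have $|v_{n'}-v|\le1/n$ and $v_{n'}$ lies strictly below its upper obstacle. Put $w_n=u_n-v_{n'}$. By Lemma 2.4,
$$
\mathcal Mw_n\ge0\qquad\text{at every point of }Q_n. \tag{6.1}
$$
On $B\setminus Q_n$, both $w_n$ and $u_n-v$ are at most $\Psi-2\eta$. On $Q_n$, they differ by at most $1/n$. By (ii), we thus have $\limsup_n\max_B(w_n-\Psi)\le0$. After passing to a subsequence, $w_n-\Psi$ also tends to zero along some points converging to $\xi$.

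*Step 2: The excess is a layer.* Put
$$
h_n=(w_n-\Psi)^+,\qquad G=\{\rho\ge M/(2C_1)\},\qquad K=G\setminus\Omega .
$$
Then $K$ is a compact set of irregular points. The functions $h_n$ vanish on $\Omega^c$ and, by (5.2), outside $G$. If $O\supseteq K$ is open, then $G\setminus O$ is a compact subset of $\Omega$. On this set, $w_n$ converges uniformly to $u-v$, which is at most $\Psi$ by (i).

Hence $(h_n)$ is a layer at $K$. As $K$ is not grazed, there are $\chi_n\in\mathcal D$ with
$$
\|\chi_n\|\to0,\qquad\mathcal M\chi_n+r^{-2}Jh_n\le o(1)\quad\text{uniformly on }E.
$$

*Step 3: The contradiction.* Fix $\sigma>0$ with $\sigma\mathcal M\vartheta_\xi\le\varepsilon/2$ on $E$, and put $f_n=\Psi+\sigma\vartheta_\xi+\chi_n$. Let $x_n$ maximize $w_n-f_n$ over $B$, with maximal value $t_n$. By Step 1, $t_n\to0$ and $x_n\to\xi$. Therefore $(w_n-\Psi)(x_n)\to0$, and $x_n\in Q_n\cap B_r(\xi)$ for large $n$.

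The function $w_n-f_n-t_n$ vanishes at $x_n$ and is nonpositive on $B_r(x_n)$. On all of $\mathbb R^d$, it is at most $h_n+\|\chi_n\|+|t_n|$. Now (6.1), Lemma 2.3 and (3.1) yield
$$
0\le\mathcal M(f_n+t_n)(x_n)+r^{-2}Jh_n(x_n)+o(1)\le-\frac\varepsilon2+o(1),
$$
which is impossible. ∎

The convergence of an admissible sequence need not be uniform near irregular points. The next result shows that it is uniform from one side.

**Proposition 6.2.** *If $(u_n)$ is admissible with limit $u$, then $u_n^\pm\le u^\pm+o(1)$ uniformly on $\mathbb R^d$.*

*Proof.* By symmetry, it suffices to treat the positive parts. If the claim fails, then for some $\varepsilon>0$,
$$
M=\limsup_n\,\sup_{\mathbb R^d}\,(u_n-u^+-\varepsilon V)>0.
$$
Pass to a subsequence along which $M$ is attained in the limit, at points $x_n\to\xi$. With $\Psi=M+\varepsilon V$, we have
$$
\limsup\nolimits^*(u_n-u^+)\le\Psi\quad\text{on }\mathbb R^d,\qquad\text{with equality at }\xi. \tag{6.2}
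$$
We check the conditions of Proposition 6.1 with $v_n=u_n$. Condition (i) is trivial. Since $\liminf_nu_n(x_n)\ge M$, Corollary 5.3 gives $\limsup^*u_n^-(\xi)=0$, and hence (iii). Pointwise convergence then gives $(u^-)^*(\xi)=0$. So $(u^-)^*<M$ on a neighbourhood $U$ of $\xi$.

Suppose that $\limsup^*(u_n-u)(y)>\Psi(y)$ for some $y\in U$. Since $(u^-)^*(y)<\Psi(y)$, along a subsequence there are $y_n\to y$ with $\liminf_nu_n(y_n)>0$. Corollary 5.3, applied to this subsequence, gives $(u^-)^*(y)=0$. Thus $u_n-u$ and $u_n-u^+$ have the same half-relaxed limit at $y$, contrary to (6.2).

Hence the inequality in (ii) holds on $U$. Equality at $\xi$ follows from (6.2) and $u\le u^+$. This contradicts Proposition 6.1. ∎

### 6.2. Proof of Theorem 3.5

*All admissible sequences have the same limit.* Let $(u_n)$ and $(v_n)$ be admissible with limits $u$ and $v$, and suppose that $u>v$ somewhere. For small $\varepsilon$, the function $(u-v)^*-\varepsilon V$ attains a positive maximum $M$ at some $\xi\in\overline\Omega$. Put
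$$
\Psi=M+\varepsilon V,\qquad\gamma_+=(u^+)^*(\xi),\qquad\gamma_-=(v^-)^*(\xi).
$$
By pointwise convergence and a diagonal argument, there are $x_n,y_n\to\xi$ with $u_n^+(x_n)\to\gamma_+$ and $v_n^-(y_n)\to\gamma_-$. We combine Lemma 5.2, Proposition 6.2 and the inequality $u^++v^-\le u^+\vee v^-\vee(u-v)$ to obtain
$$
\gamma_++\gamma_-\le(u^++v^-)^*(\xi)\le\gamma_+\vee\gamma_-\vee\Psi(\xi).
$$
Since $\Psi(\xi)>0$, one of the numbers $\gamma_\pm$ is smaller than $\Psi(\xi)$. By symmetry, which replaces $(u,v)$ by $(-v,-u)$, we may assume that $\gamma_-<\Psi(\xi)$.

Condition (i) of Proposition 6.1 holds by the choice of $M$. Condition (iii) follows from Proposition 6.2. The same proposition gives
$$
u_n-v\le u^+-v+o(1)\le(u-v)\vee v^-+o(1)
$$
uniformly. Therefore
$$
(u-v)^*\le\limsup\nolimits^*(u_n-v)\le(u-v)^*\vee(v^-)^*.
$$
As $(v^-)^*<\Psi$ near $\xi$, condition (ii) holds as well. This is a contradiction.

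Consequently, $u_{j,k}$ converges locally uniformly in $\Omega$ to a single function $u$ as $j,k\to\infty$.

*Identification of the limit.* Fix $j$, and let $\overline u_j=\liminf_*u_{j,k}$ as $k\to\infty$. On compact subsets of $\Omega$, the upper obstacle is eventually inactive. So $\overline u_j$ is a supersolution in $\Omega$. Since $\overline u_j\ge-j\delta_\Omega$, it belongs to the upper class. Hence $\overline Pg\le\liminf_ku_{j,k}$, and letting $j\to\infty$ gives $\overline Pg\le u$. By symmetry, $u\le\underline Pg$. Together with comparison, this gives $\underline Pg=u=\overline Pg$.

The function $u$ vanishes on $\Omega^c$ and is continuous in $\Omega$. By (5.2), it is also continuous at regular points. By the reduction in Section 5, we obtain (a) and the first two assertions of (b) for every $g\in C_b(\Omega^c)$. The last assertion of (b) follows from stability, since $Pg$ is both a supremum of subsolutions and an infimum of supersolutions.

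*Proof of (c).* Let $v$ be in the upper class for $\Omega$, and let $\eta>0$. The set $\{v+\eta\le g\}$ is a compact subset of $\Omega$. So $v+\eta$ is in the upper class for $\Omega_n$ when $n$ is large. Hence $\limsup_n\overline P_{\Omega_n}g\le Pg$. Likewise, $\liminf_n\underline P_{\Omega_n}g\ge Pg$. Comparison on $\Omega_n$ completes the proof. ∎

### 6.3. Proof of Theorem 3.7

Put $\nu_e=\frac12(\nu+\nu*\delta_e)$. The operator $H_e$ satisfies Assumption 2.1 on every compact set, with $\Theta=\mathcal N$ and $\mathcal M=H_e$. Moreover,
$$
H_e(x,u,p,X)=A(x,u,p,X)-u(x)+\sup_{\nu\in\mathcal N}\int u(x+z)\,\nu_e(dz).
$$
By Lemma 2.3, we may regard the last term as a source term in a linear inequality. We write $\tau_U$ for the first exit time of $Z$ from an open set $U$.

**Lemma 6.3.** *Let $u,f$ be bounded and usc, with $A(x,u,p,X)-u(x)+f(x)\ge0$ for all $x$ in an open set $O$ and all $(p,X)\in J^{2,+}u(x)$. Let $U\Subset O$ be open and $x\in U$. Then, for every stopping time $\sigma\le\tau_U$,*
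$$
u(x)\le\mathbb E_x\Big[\int_0^\sigma e^{-t}f(Z_t)\,dt+e^{-\sigma}u(Z_\sigma)\Big].
$$

*Proof.* Let $f_r(y)=\sup_{B_r(y)}f$ for small $r>0$. For large $\alpha$, (2.1) shows that $Au^\alpha-u^\alpha+f_r\ge0$ at every point near $\overline U$ where $u^\alpha$ is twice differentiable. By Alexandrov's theorem, this is almost every point.

Convolve with a nonnegative mollifier of sufficiently small support. The singular part of $D^2u^\alpha$ is nonnegative, and the jump integrand is bounded below by $-C(1\wedge|z|^2)$. By Tonelli's theorem, the mollified function $w$ thus satisfies $Aw-w+f_{2r}\ge0$ classically in $U$.

Apply Dynkin's formula to $w$. Then remove the mollification, let $\alpha\to\infty$, and let $r\downarrow0$. ∎

**Proof that (a) implies (b).** Let $E$ be a closed ball whose interior contains $\overline\Omega$. We verify the hypotheses of Theorem 3.5. Write $R\varphi(x)=\mathbb E_x\int_0^\infty e^{-t}\varphi(Z_t)\,dt$. The operator $R$ is convolution with an integrable function, and $AR\varphi=R\varphi-\varphi$ for $\varphi\in C_c^\infty$.

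*Lyapunov function.* Let $\varphi\in C_c^\infty(\mathbb R^d;[0,1])$ equal one on $E$. The function $R\varphi$ vanishes at infinity. It is everywhere smaller than one, since an infinitely divisible law other than a point mass has unbounded support. So $q=\|R\varphi\|<1$. On $E$ we have $\mathcal MR\varphi\le q-1$. Thus $R\varphi/(1-q)$ is a Lyapunov function.

*Strong Feller property.* Let $w$ be as in Definition 3.2. Apply Lemma 6.3 to $\pm w$, with $f=2C$, $U=B_{r/2}(\xi)$ and $\sigma=t\wedge\tau_U$. This gives
$$
|w(x)-\mathbb E_xw(Z_t)|\le3Ct+2C\,\mathbb P_x(\tau_U\le t).
$$
The right-hand side tends to zero as $t\downarrow0$, uniformly on $B_{r/4}(\xi)$. For fixed $t$, the functions $x\mapsto\mathbb E_xw(Z_t)$ are equicontinuous, because $Z_t$ has a density.

*Irregular points.* Let $T=\inf\{t>0\mid Z_t\notin\Omega\}$. For $w\in\mathcal W$, apply Lemma 6.3 with $f=2$ and $U=\{w>\eta\}$, and let $\eta\downarrow0$. This gives $w(x)\le2(1-\mathbb E_xe^{-T})$.

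The function $x\mapsto\mathbb E_xe^{-T}$ is $1$-excessive. Since $Z$ has densities, it is an increasing limit of continuous functions, hence lsc. Therefore
$$
\rho(x)\le2\,(1-\mathbb E_xe^{-T}). \tag{6.3}
$$
So the irregular points lie in $\{x\in\Omega^c\mid\mathbb P_x(T>0)>0\}$. This set is semipolar. For a symmetric process with densities, semipolar sets are polar. For both facts, see [5, Sections II.3 and VI.4].

*Grazing.* Let $(h_n)$ be a layer at a compact polar set $K$. By (a), for almost every $x$ we have $\nu_e(K-x)=0$ for all $\nu\in\mathcal N$. As in the proof of Corollary 4.2(b), Dini's theorem gives $Jh_n(x)\to0$ for these $x$.

Choose uniformly bounded $0\le f_n\in C_c^\infty$ with $f_n\ge Jh_n$ on $E$ and $\|f_n\|_{L^1}\to0$. Then $\chi_n=Rf_n$ tends to zero uniformly, and $\mathcal M\chi_n\le-f_n+\|\chi_n\|$. So $K$ is not grazed, and Theorem 3.5 gives (b).

**Proof of the converse.** Let $K$ be a polar Nikodym set. Since $|K|=\int\mathbb P_x(Z_1\in K)\,dx$, it is a null set. For some $c>0$, the compact set
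$$
F=\{x\mid\max_{\nu\in\mathcal N}\nu(K-x)\ge c\}
$$
has positive measure. Let the ball $B_{r}$ contain $K$, $F$ and the supports of all $\nu\in\mathcal N$. For $|e|\ge4r$, put
$$
K'=K+e,\qquad D=B_{|e|/2+2r}(e/2),\qquad\Omega=D\setminus(K\cup K').
$$
The sets $K$, $K'$ and $D^c$ are closed and disjoint. So $g=\mathbf 1_K-\mathbf 1_{K'}$ is continuous on $\Omega^c$.

Let $u,f$ be as in Lemma 6.3 with $O=\Omega$, and suppose that $u\le0$ on $D^c$. Take open sets $U_n\Subset\Omega$ increasing to $\Omega$. By quasi-left continuity, $\tau_{U_n}\uparrow\tau_\Omega$, and $Z_{\tau_{U_n}}\to Z_{\tau_\Omega}$ when $\tau_\Omega<\infty$. By polarity, $\tau_\Omega=\tau_D$ almost surely. Upper semicontinuity of $u$ and Fatou's lemma then give
$$
u(x)\le R_Df(x):=\mathbb E_x\int_0^{\tau_D}e^{-t}f(Z_t)\,dt,\qquad x\in\Omega. \tag{6.4}
$$
As in the construction of the Lyapunov function, $R_D1\le q$ for some $q<1$.

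*The lower solution.* For $x\in D$ we have $|x+e|\ge2r$, so $\nu(K-e-x)=0$. Therefore
$$
\int(\mathbf 1_K-\mathbf 1_{K'})(x+z)\,\nu_e(dz)=\tfrac12\big[\nu(K-e-x)-\nu(K+e-x)\big]\le0.
$$
Let $u$ be in the lower class, and put $M=0\vee\sup_\Omega u$. Then $u\le M+\mathbf 1_K-\mathbf 1_{K'}$ on $\mathbb R^d$. So (6.4) applies with $f=M$ and gives $M\le qM$. Hence $M=0$, and
$$
\underline Pg\le0\quad\text{in }\Omega .
$$

*The upper solution.* Let $v$ be in the upper class. Put
$$
M=0\wedge\inf_\Omega v,\qquad f(x)=\sup_{\nu\in\mathcal N}\int v(x+z)\,\nu_e(dz).
$$
The function $f$ is bounded and lsc. Applying (6.4) to $-v$ and $-f$ gives $v\ge R_Df$ in $\Omega$.

The set $O=\{v>1/2\}$ is open and contains $K$. Outside $K'$, we have $v\ge M+\frac12\mathbf 1_O$. Let $\mathcal N_0$ be a countable dense subset of $\mathcal N$. Since $|K'|=0$, Fubini's theorem shows that, for almost every $x$, we have $\nu_e(K'-x)=0$ for all $\nu\in\mathcal N_0$. For such $x$,
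$$
f(x)\ge M+\tfrac14\sup_{\nu\in\mathcal N_0}\nu(O-x)=M+\tfrac14\sup_{\nu\in\mathcal N}\nu(O-x)\ge M+\tfrac c4\mathbf 1_F(x).
$$
The equality holds because $\nu\mapsto\nu(O-x)$ is lsc.

The operator $R_D$ does not charge null sets, so $v\ge qM+\frac c4R_D\mathbf 1_F$ in $\Omega$. This first gives $M=0$, and then
$$
\overline Pg\ge\tfrac c4R_D\mathbf 1_F\quad\text{in }\Omega .
$$
Finally, $F\subseteq B_r$ and $B_{2r}\subseteq D$ imply
$$
\int_DR_D\mathbf 1_F\,dx\ge|F|\int_0^\infty e^{-t}\,\mathbb P_0\Big(\sup_{t'\le t}|Z_{t'}|<r/2\Big)\,dt>0.
$$
Since $D\setminus\Omega$ is a null set, $\overline Pg>0\ge\underline Pg$ on a subset of $\Omega$ of positive measure. ∎

## Appendix A. The coupling estimates

The following lemma is a version of the nonlocal Jensen–Ishii lemma [17, 3]. We prove it by the quadrupling of variables used in [11, 12]. A *diffusion coupling* is a continuous family $\widehat a_\theta(x,y)$ of positive semidefinite $2d\times2d$ matrices with diagonal blocks $a_\theta(x)$ and $a_\theta(y)$.

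**Lemma A.1.** *Let $Hu\ge-C$ around $\bar x$ and $Hv\le C$ around $\bar y$. Suppose that $u(x)-v(y)-\Phi(x,y)$ has a local maximum at $(\bar x,\bar y)$, and that $\Phi$ is $C^2$ near this point. Put $(p,-q)=\nabla\Phi(\bar x,\bar y)$. For every diffusion coupling there is $\theta\in\Theta$ with*
$$
-2C\le\operatorname{Tr}\big(\widehat a_\theta D^2\Phi\big)(\bar x,\bar y)+L_\theta(\bar x,u,p,0)-L_\theta(\bar y,v,q,0)+\ell_\theta(\bar x)-\ell_\theta(\bar y).
$$

*Proof.* After adding a quartic term to $\Phi$, the maximum is strict on a small closed ball $\mathcal B$. For large $\alpha$, apply Jensen's lemma and Alexandrov's theorem [10, Appendix] to the semiconvex function $u^\alpha(x)-v_\alpha(y)-\Phi(x,y)$. After a linear perturbation of slope at most $1/\alpha$, it attains its maximum over $\mathcal B$ at a point $(\xi_\alpha,\xi'_\alpha)$ where $u^\alpha$ and $v_\alpha$ are twice differentiable. Denote their derivatives there by $(p_\alpha,X_\alpha)$ and $(q_\alpha,Y_\alpha)$. Then
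$$
\operatorname{diag}(X_\alpha,-Y_\alpha)\le D^2\Phi(\xi_\alpha,\xi'_\alpha). \tag{A.1}
$$

Let $x_\alpha$ and $y_\alpha$ be optimizers in the definitions of $u^\alpha(\xi_\alpha)$ and $v_\alpha(\xi'_\alpha)$. By strictness of the maximum, $(\xi_\alpha,\xi'_\alpha)$ and $(x_\alpha,y_\alpha)$ tend to $(\bar x,\bar y)$. Also $u(x_\alpha)\to u(\bar x)$, $v(y_\alpha)\to v(\bar y)$ and $(p_\alpha,q_\alpha)\to(p,q)$.

By (2.1), $(p_\alpha,X_\alpha)\in J^{2,+}u(x_\alpha)$ and $(q_\alpha,Y_\alpha)\in J^{2,-}v(y_\alpha)$. Lemma 2.3 gives $\theta_\alpha$ with
$$
-2C-\tfrac1\alpha\le L_{\theta_\alpha}(x_\alpha,u,p_\alpha,X_\alpha)-L_{\theta_\alpha}(y_\alpha,v,q_\alpha,Y_\alpha)+\ell_{\theta_\alpha}(x_\alpha)-\ell_{\theta_\alpha}(y_\alpha).
$$
Pass to a subsequence with $\theta_\alpha\to\theta$. By (A.1), the second-order terms are at most $\operatorname{Tr}(\widehat a_{\theta_\alpha}(x_\alpha,y_\alpha)D^2\Phi(\xi_\alpha,\xi'_\alpha))$.

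By (2.1), maximality over $\mathcal B$, and boundedness of $u$, the integrand of $I_{\theta_\alpha}(x_\alpha,u,p_\alpha)$ is at most $C'(1\wedge|z|^2)$, uniformly in $\alpha$. Since $u$ is usc, Fatou's lemma for weakly convergent measures gives $\limsup I_{\theta_\alpha}(x_\alpha,u,p_\alpha)\le I_\theta(\bar x,u,p)$. The same argument applies to $-v$, and the claim follows. ∎

**Proof of Lemma 2.4.** Let $f\in\mathcal D$ touch $u-v$ from above at the given point, which we call $x_0$. We may assume that $x_0$ is the only contact point, and that $f>\|u\|+\|v\|+1$ outside a compact set.

Put $\Phi(x,y)=f(x)+\frac\beta2|x-y|^2$, and let $(x,y)=(x_\beta,y_\beta)$ be a global maximum point of $u(x)-v(y)-\Phi(x,y)$. As $\beta\to\infty$, we have $x,y\to x_0$, $\beta|x-y|^2\to0$, $u(x)\to u(x_0)$ and $v(y)\to v(x_0)$.

Apply Lemma A.1 with the diffusion coupling whose upper right block is $\frac12\Sigma_\theta(x)\Sigma_\theta(y)^T$. The local terms are bounded by those of $L_\theta f(x)$ plus $C\beta|x-y|^2+o(1)$. For the jumps, integrate the maximum inequality against the coupling $\pi$ of Assumption 2.1. This gives
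$$
I_\theta(x,u,p)-I_\theta(y,v,q)\le I_\theta f(x)+\beta\int\Big[\tfrac12|z-z'|^2+\big\langle x-y,\ z-\kappa(z)-z'+\kappa(z')\big\rangle\Big]d\pi .
$$
The inner product vanishes unless $|z|\vee|z'|>1$, and this set has uniformly bounded $\pi$-measure. On it, the inner product is at most $2|x-y||z-z'|$. By the Cauchy–Schwarz inequality, the integral is at most $C|x-y|^2$. Letting $\beta\to\infty$ gives $\mathcal Mf(x_0)\ge0$. ∎

**Lemma A.2.** *If $a_\theta\ge\lambda\,\mathrm{Id}$ for some $\lambda>0$, then $H$ is strong Feller.*

*Proof.* We use the method of Ishii and Lions [16], see [2] for nonlocal equations. Let $w$ be as in Definition 3.2. Put $N=2C/r^2$ and
$$
\Phi(x,y)=\Gamma|x-y|^{1/2}+N|x-\xi|^2+N|y-\xi|^2 .
$$
It suffices to show that $w(x)-w(y)\le\Phi(x,y)$ for some $\Gamma$ independent of $w$. Otherwise, the difference has a positive maximum at some $x,y\in B_r(\xi)$, and $\varrho=|x-y|\in(0,(2C/\Gamma)^2]$.

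Let $\Pi$ be the reflection in the hyperplane orthogonal to $x-y$. The matrix $S_\theta=(a_\theta-\frac\lambda2\mathrm{Id})^{1/2}$ is Lipschitz, uniformly in $\theta$. Use the diffusion coupling with upper right block $S_\theta(x)S_\theta(y)+\frac\lambda2\Pi$. A direct computation gives
$$
\operatorname{Tr}(\widehat a_\theta D^2\Phi)\le-\tfrac\lambda2\Gamma\varrho^{-3/2}+C'(1+\Gamma\varrho^{1/2}).
$$
By maximality and concavity of $t\mapsto t^{1/4}$, the integrands of $I_\theta(x,w,p)$ and $-I_\theta(y,w,q)$ are at most $(\frac14\Gamma\varrho^{-3/2}+N)|z|^2$ for $|z|\le1$.

By tightness, there is $r_1\in(0,1]$ with $\int_{|z|<r_1}|z|^2\,d\mu_{x,\theta}\le\lambda/2$ for all $x,\theta$. Jumps shorter than $r_1$ thus contribute at most $\frac\lambda4\Gamma\varrho^{-3/2}+\lambda N$. All remaining terms are at most $C'(1+\Gamma\varrho^{-1/2})$. Lemma A.1 now gives
$$
\tfrac\lambda4\Gamma\varrho^{-3/2}\le C''(1+\Gamma\varrho^{-1/2}),
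$$
with $C''$ independent of $\Gamma$ and $w$. Since $\varrho\le(2C/\Gamma)^2$, this is false for large $\Gamma$. ∎
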